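# On Uniqueness of Canonical Contextual Decompositions via Freezing a Single Parent

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable may depend on different subsets of its parents in different regions of their outcome space. Hwang et al. (2023) describe such systems by contextual decompositions, and they prove that two canonical decompositions with open context sets assign the same local parents almost everywhere. Their proof rests on an intersection property obtained from path-connected components and chains of balls. We give a direct proof: freeze one parent at a suitable value and compare the conditional distribution at four points. The argument uses no topology, so it also removes the openness assumption. We then revisit their uniqueness theorem for convex context sets. We show that its pointwise statement can fail at a boundary point, and we prove it for open convex sets and, up to null sets, for all convex sets.

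## 1. Introduction

A causal graph records which variables can influence a target, but not the circumstances in which they do. Context-specific independence (Boutilier et al., 1996) records those circumstances for discrete variables. For continuous variables, Hwang et al. (2023) introduced context-set specific independence (CSSI), which holds on a region of the parents' outcome space. They call a partition into such regions a contextual decomposition.

For example, let $X_1,X_2$ be independent and uniform on $(0,1)$, and let $Y=\max(X_1,X_2)+U$ with independent Gaussian noise $U$. Only $X_1$ matters on $\{x_1>x_2\}$, and only $X_2$ matters on $\{x_2>x_1\}$. Each region can be subdivided in many ways, so the decomposition is not unique. One still hopes that the local parents attached to a typical point do not depend on the decomposition.

The main structural theorem of Hwang et al. (2023, Sec. 4.1) confirms this for canonical decompositions with open context sets. Its proof, the only one we know of, invokes a general intersection property adapted from Peters (2015). That property is proved by covering paths with balls and then linking path-connected components. The one context set that need not be open is treated separately.

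We observe that canonicality can be refuted on *any* subset of positive probability. There is therefore no need to carry an equality across a region. It suffices to keep the points that remain in the region when one coordinate is set to a fixed value.

This note makes two contributions. (i) We give a short, self-contained proof of the theorem on canonical decompositions. It treats all context sets alike and does not require them to be open. (ii) We correct the companion theorem on convex context sets and give short proofs of the corrected statements. Part (i) does not depend on part (ii).

## 2. Preliminaries

### 2.1 Structural Causal Model

We study one mechanism $Y=f(\mathbf X,U)$ of a Markovian structural causal model (Pearl, 2009), with parents $\mathbf X=(X_1,\dots,X_d)$ indexed by $Pa(Y)=\{1,\dots,d\}$. As in Hwang et al. (2023), $\mathbf X$ has a strictly positive density on its outcome space $\mathcal X\subseteq\mathbb R^d$. An *event* is a Borel subset of $\mathcal X$. Thus an event has positive probability $p$ exactly when it has positive Lebesgue measure $\lambda$.

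We write $K(\mathbf x)=p(\cdot\mid\mathbf x)$ for the conditional distribution of $Y$. Two points *agree on* $A\subseteq Pa(Y)$ if their coordinates indexed by $A$ coincide.

### 2.2 Local Independence and Contextual Decomposition

The following notions are due to Hwang et al. (2023).

**Definition 1 (CSSI).** Let $\mathcal E$ be an event with $p(\mathcal E)>0$. The CSSI $Y\perp\!\!\!\perp\mathbf X_{A^c}\mid\mathbf X_A,\mathcal E$ holds if $K(\mathbf x)=K(\mathbf z)$ whenever $\mathbf x,\mathbf z\in\mathcal E$ agree on $A$. We then say that $A$ *suffices* on the *context set* $\mathcal E$.

**Definition 2 (Regular and Canonical).** Suppose $A$ suffices on $\mathcal E$. It is *regular* on $\mathcal E$ if no proper subset of $A$ suffices on $\mathcal E$. It is *canonical* on $\mathcal E$ if no proper subset of $A$ suffices on any event $\mathcal D\subseteq\mathcal E$ with $p(\mathcal D)>0$.

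**Definition 3 (Canonical Contextual Decomposition).** A *canonical contextual decomposition* (canonical CD) is a family $\{(\mathcal E_i,A_i)\}_{i=0}^N$ in which the events $\mathcal E_i$ partition $\mathcal X$ and each $A_i$ is canonical on $\mathcal E_i$. Here $A_0=Pa(Y)$, and $A_i\subsetneq Pa(Y)$ for $i\ge1$. Only $\mathcal E_0$ may have probability zero, in which case nothing is required of it. The CD is *distinctive* if the $A_i$ are pairwise different.

## 3. Comparing Canonical Decompositions by Freezing a Parent

Fix a coordinate $k$. For $s\in\mathbb R$, let $\mathbf x^s$ be the point $\mathbf x$ with its $k$-th coordinate replaced by $s$. For an event $\mathcal G$, put

$$\mathcal G_s=\{\mathbf x\in\mathcal G:\ \mathbf x^s\in\mathcal G\}.$$

**Lemma 4 (Freezing a Parent).** *If $p(\mathcal G)>0$, then $p(\mathcal G_s)>0$ for some $s$.*

*Proof.* Write $\mathbf x=(\mathbf u,t)$ with $t=x_k$, and let $m(\mathbf u)=\int\mathbf 1_{\mathcal G}(\mathbf u,t)\,dt$. By Tonelli's theorem,

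$$\int\lambda(\mathcal G_s)\,ds=\iiint\mathbf 1_{\mathcal G}(\mathbf u,t)\,\mathbf 1_{\mathcal G}(\mathbf u,s)\,dt\,ds\,d\mathbf u=\int m(\mathbf u)^2\,d\mathbf u .$$

The last integral is positive because $\int m(\mathbf u)\,d\mathbf u=\lambda(\mathcal G)>0$. ∎

We now prove the main theorem. Hwang et al. (2023) state it with the additional hypothesis that $\mathcal E_i$ and $\mathcal F_j$ are open for $i,j\ge1$.

**Theorem 5 (Agreement of Canonical CDs).** *Let $\{(\mathcal E_i,A_i)\}_{i=0}^N$ and $\{(\mathcal F_j,B_j)\}_{j=0}^M$ be canonical CDs.*

*(i) If $p(\mathcal E_i\cap\mathcal F_j)>0$, then $A_i=B_j$.*

*(ii) For every $C\subseteq Pa(Y)$, the sets $\mathcal E[C]=\bigcup_{A_i=C}\mathcal E_i$ and $\mathcal F[C]=\bigcup_{B_j=C}\mathcal F_j$ satisfy $p(\mathcal E[C]\,\triangle\,\mathcal F[C])=0$.*

*Proof.* (i) Let $\mathcal G=\mathcal E_i\cap\mathcal F_j$, and suppose $k\in A_i\setminus B_j$. By Lemma 4 for this $k$, choose $s$ with $p(\mathcal G_s)>0$. If $\mathbf x,\mathbf z\in\mathcal G_s$ agree on $A_i\setminus\{k\}$, then $\mathbf x,\mathbf x^s,\mathbf z^s,\mathbf z$ all lie in $\mathcal G$, and

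$$K(\mathbf x)=K(\mathbf x^s)=K(\mathbf z^s)=K(\mathbf z).$$

The outer equalities hold because $B_j$ suffices on $\mathcal F_j$ and $k\notin B_j$. The middle one holds because $\mathbf x^s$ and $\mathbf z^s$ agree on $A_i$, which suffices on $\mathcal E_i$. Thus $A_i\setminus\{k\}$ suffices on $\mathcal G_s\subseteq\mathcal E_i$, contradicting canonicality. Hence $A_i\subseteq B_j$, and equality follows by symmetry.

(ii) The symmetric difference is the union of those $\mathcal E_i\cap\mathcal F_j$ for which exactly one of $A_i,B_j$ equals $C$. Each of these is null by (i). ∎

In words, a parent that one decomposition discards can be frozen in the other, so a canonical decomposition cannot have kept it.

Under the original hypothesis, even the integral in Lemma 4 can be skipped. Suppose $k\in A_i\setminus B_j$, so that $j\ge1$. If $i=0$, then $B_j\subsetneq A_0$ suffices on $\mathcal G$, which is already a contradiction. Otherwise $\mathcal G$ is open in $\mathbb R^d$ and contains a box, and any $s$ in the $k$-th side of that box will do.

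Lemma 4 removes this case distinction and gives a strictly stronger theorem, since some systems have a canonical CD but none with open context sets (Example 2 in Appendix B). Some assumption such as the existence of a density is necessary (Example 3).

The uniqueness of distinctive decompositions (Hwang et al., 2023, Sec. 4.1) follows, again without openness.

**Corollary 6 (Distinctive Canonical CDs).** *If both CDs in Theorem 5 are distinctive, then $N=M$, and $p(\mathcal E_i\cap\mathcal F_j)>0$ implies $A_i=B_j$ and $p(\mathcal E_i\,\triangle\,\mathcal F_j)=0$.*

*Proof.* Distinctiveness gives $\mathcal E[A_i]=\mathcal E_i$ and $\mathcal F[B_j]=\mathcal F_j$, so the second claim is Theorem 5. By Theorem 5(ii), the proper subsets $C$ with $p(\mathcal E[C])>0$ are exactly those with $p(\mathcal F[C])>0$. There are $N$ of the former and $M$ of the latter. ∎

## 4. Identifying the Local Parent Set on a Convex Context Set

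The other theorem of Hwang et al. (2023, Sec. 3.1) asserts that exactly one set is regular on each convex context set. Definition 1 constrains every pair of points, including boundary points, and under that definition the assertion is false.

**Example 1.** Let $X_1,X_2,U$ be independent standard Gaussians, and let

$$Y=\mathbf 1\{X_1+X_2>0\}+U,\qquad \mathcal E=\{\mathbf x:\ x_1\le2x_2,\ x_2\le2x_1\}.$$

All densities are strictly positive, and $\mathcal E$ is a closed convex cone of positive probability. Every point of $\mathcal E$ other than the origin has two positive coordinates. Hence $K$ equals $\mathcal N(0,1)$ at the origin and $\mathcal N(1,1)$ elsewhere on $\mathcal E$. Either coordinate reveals whether a point of $\mathcal E$ is the origin, so $\{1\}$ and $\{2\}$ both suffice. The empty set does not suffice, so both are regular.

The same example violates their intersection property for convex sets. It does not affect their proof of Theorem 5, which applies the intersection property only to open balls. The next theorem shows that the defect is confined to null sets. It also covers the rectangles and balls that they propose for testing.

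**Theorem 7 (Local Parents on a Convex Set).** *Let $\mathcal E$ be a convex context set. Exactly one $A\subseteq Pa(Y)$ is regular on $\mathcal E$ in each of the following cases:*

*(i) $\mathcal E$ is open in $\mathbb R^d$;*

*(ii) $\mathcal E$ is a product of intervals or a closed Euclidean ball;*

*(iii) $K$ is weakly continuous on $\mathcal E$;*

*(iv) $\mathcal E$ and $K$ are unrestricted, but "suffices on $\mathcal E$" is read as "suffices on $\mathcal E$ minus some null event".*

*Proof.* The set $Pa(Y)$ always suffices. It is therefore enough to show that $A\cap B$ suffices whenever $A$ and $B$ do, since the intersection of all sufficient sets is then the only regular one.

We prove (i) here and the remaining cases in Appendix A. Let $\mathbf x,\mathbf z\in\mathcal E$ agree on $A\cap B$. Each point $\mathbf u$ of the segment $[\mathbf x,\mathbf z]$ lies in an open box contained in $\mathcal E$. If $\mathbf v$ is another point of the segment in that box, then $\mathbf w=(\mathbf u_A,\mathbf v_{A^c})$ is in the box too. It agrees with $\mathbf u$ on $A$. It agrees with $\mathbf v$ on $B$, because $\mathbf u$ and $\mathbf v$ agree on $A\cap B$. Therefore $K(\mathbf u)=K(\mathbf w)=K(\mathbf v)$. So $K$ is locally constant on the segment, and $K(\mathbf x)=K(\mathbf z)$. ∎

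## 5. Related Work

**Local independence.** The definitions, the open-set versions of Theorem 5 and Corollary 6, and the statement corrected in Theorem 7 all come from Hwang et al. (2023). So does the strategy of contradicting canonicality on a subset. Hwang et al. (2024) later showed that, under further assumptions, maximizing a regularized likelihood identifies canonical contexts.

**Intersection property.** Its validity for positive densities is classical (Pearl, 2009), and Boege (2025) surveys weaker conditions. Pinning a variable at a fixed value is the standard proof on a product domain; Sargsyan (2026, Sec. 5) gives a formalized version. Our four-point chain is this device applied to one coordinate, with the value chosen so that no product domain is needed. Peters (2015) characterizes the intersection property for continuous densities. The proof of Theorem 7(i) is his axis-parallel step, restricted to a segment.

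**Measure-theoretic arguments.** Dawid (1980) gives measure-theoretic conditions for the intersection property. Berti et al. (2008, 2010) study when an intersection of completed $\sigma$-fields is trivial or atomic. For disjoint parent sets, the phenomenon behind Theorem 5 is closely related to that atomicity. The averaging in Lemma 4 is also familiar: it selects the neighborhood of a random vertex in a bipartite graph, as in dependent random choice (Fox and Sudakov, 2011). Our contribution is to combine pinning with this averaging, which replaces the connectivity argument.

## 6. Conclusion

The agreement of canonical contextual decompositions follows from one application of Tonelli's theorem and three equalities, and it holds for arbitrary measurable context sets. The shape of a context set matters for regular parent sets, where an equality must extend over the whole set. There, convexity gives uniqueness up to null sets, and pointwise uniqueness requires some control of the boundary.

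## Appendix A. Omitted Proofs

We complete the proof of Theorem 7. In each case $A$ and $B$ suffice, and we show that $C=A\cap B$ suffices.

We use three standard facts about a convex set of positive Lebesgue measure. Its interior is convex and non-empty. Its boundary is null. The segment from an interior point to any point of the set lies in the interior, except possibly for the latter endpoint.

*Proof of (ii).* Let $\mathbf o$ be any point of the product, or the center of the ball. Replacing some coordinates of $\mathbf x\in\mathcal E$ by those of $\mathbf o$ keeps the point in $\mathcal E$. Using first $A$ and then $B$,

$$K(\mathbf x)=K(\mathbf x_A,\mathbf o_{A^c})=K(\mathbf x_C,\mathbf o_{C^c}).$$

The right-hand side depends only on $\mathbf x_C$. ∎

*Proof of (iii).* Let $\mathbf o$ be an interior point, and let $\mathbf x,\mathbf z\in\mathcal E$ agree on $C$. For $0<t\le1$, the points $(1-t)\mathbf x+t\mathbf o$ and $(1-t)\mathbf z+t\mathbf o$ are interior and agree on $C$. By the proof of (i) applied to the interior, $K$ takes the same value at both. Letting $t\to0$ gives $K(\mathbf x)=K(\mathbf z)$. ∎

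*Proof of (iv).* Since the boundary is null, we may assume that $\mathcal E$ is open. Let $A$ and $B$ suffice on $\mathcal E\setminus\mathcal Z$, where $\mathcal Z$ is null. Put $Q_n=[-1/n,1/n]^d$. The sets $\mathcal O_n=\{\mathbf x:\mathbf x+Q_n\subseteq\mathcal E\}$ are open and convex, and they increase to $\mathcal E$.

For rational $q$, define

$$g_q(\mathbf x)=P(Y\le q\mid\mathbf x),\qquad g_{q,n}(\mathbf x)=\frac1{\lambda(Q_n)}\int_{Q_n}g_q(\mathbf x+\mathbf h)\,d\mathbf h\quad(\mathbf x\in\mathcal O_n).$$

If $\mathbf x,\mathbf z\in\mathcal O_n$ agree on $A$, or on $B$, then $g_q(\mathbf x+\mathbf h)=g_q(\mathbf z+\mathbf h)$ for almost every $\mathbf h\in Q_n$. Hence $g_{q,n}(\mathbf x)=g_{q,n}(\mathbf z)$. The proof of (i) applies to any function in place of $K$, so $g_{q,n}$ depends only on $\mathbf x_C$ throughout $\mathcal O_n$.

By the Lebesgue differentiation theorem, there is a null event $\mathcal Z'$ such that $g_{q,n}\to g_q$ on $\mathcal E\setminus\mathcal Z'$ for every rational $q$. Two points of $\mathcal E\setminus\mathcal Z'$ that agree on $C$ lie in $\mathcal O_n$ for all large $n$. They therefore have the same $g_q$ for every $q$, and hence the same conditional distribution. ∎

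## Appendix B. Additional Examples

In both examples, $U$ is a standard Gaussian independent of $\mathbf X$.

**Example 2 (Open Context Sets May Be Unavailable).** Let $\mathbf X$ be uniform on $(0,1)^2$, and let $S\subset(0,1)$ be compact and nowhere dense with positive measure. Set $Y=X_2+U$ if $X_1\in S$, and $Y=X_1+X_2+U$ otherwise. Let $\mathcal E_1=S\times(0,1)$, and let $\mathcal E_0$ be its complement.

The set $\{2\}$ is canonical on $\mathcal E_1$, because the level sets of $x_2$ are null. The set $\{1,2\}$ is canonical on $\mathcal E_0$. Indeed, a subset of $\mathcal E_0$ on which one coordinate suffices meets each line with that coordinate fixed at most once, so it is null. These two sets form a canonical CD.

By Theorem 5, every canonical CD has a context set with local parent set $\{2\}$, and that context set meets $\mathcal E_0$ in a null set. Since $\mathcal E_0$ is open and dense, that context set cannot be open.

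**Example 3 (Failure Without a Density).** Let $X_1=X_2$ be uniform on $(0,1)$, and let $Y=X_1+X_2+U$. Take $\mathcal E_1$ to be the diagonal, with the null remainder as $\mathcal E_0$. Both $\{1\}$ and $\{2\}$ suffice on $\mathcal E_1$. The empty set suffices on no subset of positive probability, because $K$ is injective on the diagonal and $\mathbf X$ has no atoms. This gives two canonical CDs with the same partition and different local parents.
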